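\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,algorithm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\jj}{\mathrm j}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Indefinite and Singular Stochastic Linear Quadratic Control: A Regularized Policy Iteration Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies policy iteration for infinite horizon stochastic linear quadratic problems with state- and control-dependent noise. The drift matrix $A$ is unknown, and exact second moments of short trajectories are observed. Li, Li, Peng and Xu proved convergence from a stabilizing gain when the cost is positive definite. For a regularized form of their algorithm, we replace definiteness by the necessary condition that the value function be finite. All gains are stabilizing and the costs converge to the value. If every initial state admits an optimal control, the gains converge to an optimal gain, the cost error obeys a global geometric bound with ratio $1-1/(8n+3)$, where $n$ is the state dimension, and it decays R-quadratically, even when the Riccati equation is singular. One example shows that the unregularized algorithm can converge to a wrong value on such a problem. A second shows that the order of $n$ in the global bound cannot be improved.
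\end{abstract}

\section{Introduction}

Reinforcement learning (RL) looks for an optimal controller by using observed trajectories in place of a complete model. Its basic scheme is policy iteration (PI), which alternates between computing the cost of a feedback and replacing that feedback by a greedy one. For linear quadratic (LQ) problems, PI is Newton's method for the algebraic Riccati equation \cite{Kleinman}, and its evaluation step can be carried out on a short observation window \cite{Vrabie}.

In a stochastic LQ (SLQ) problem the control may enter the diffusion term. The price of control is then $R+D^\top P^*D$, where $P^*$ is the value matrix, so the weight $R$ need not be positive \cite{CLZ}. The problem can have optimal controls even when $R+D^\top P^*D$ is singular. This paper gives a PI algorithm that covers all stabilizable problems with finite value.

\subsection{Related Work}

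Li, Li, Peng and Xu \cite{LLPX} introduced a PI algorithm for SLQ problems that does not use the drift matrix $A$. Their main theorem assumes a stabilizing initial gain and
\begin{equation}\label{definite}
R>0,\qquad Q-S^\top R^{-1}S>0.
\end{equation}
It shows, without a rate, that the iterates converge to the stabilizing solution of the stochastic algebraic Riccati equation (SARE). Zhang and Li \cite{ZL} gave a data-driven version that needs less model information. Zhang and Jia \cite{ZJ} and Cao {\em et al.} \cite{CWC} showed how PI can find an initial stabilizer.

For indefinite weights, the closest convergence result is due to Damm and Hinrichsen \cite{DH}. Newton's method converges to the largest solution of the SARE if the Riccati inequality has a solution $P$ with $R+D^\top PD>0$, and it does so quadratically if the limit is stabilizing. Freiling and Hochhaus \cite{FH} allow a pseudoinverse under additional kernel conditions. The recent indefinite PI theorem \cite[Theorem~1]{CWC} assumes that the associated linear matrix inequality (LMI) is strictly feasible. When the limit is not stabilizing, quadratic convergence is lost already for deterministic systems \cite{GL}. The global linear rates for discrete-time PI in \cite{Fazel,KTR} have ratios that depend on the coefficients.

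The model-based theory needs none of these conditions. Ait Rami {\em et al.} \cite{ARZ,ARZM} treated indefinite problems by LMIs and characterized finiteness of the value. Sun and Yong \cite{SY} proved that optimal controls exist for all initial states exactly when a generalized SARE, containing a pseudoinverse, has a static stabilizing solution.

\subsection{Motivation}

There are two reasons to bring PI to the same generality. First, feasibility of a Riccati inequality with $R+D^\top PD>0$ is a condition on the unknown matrix $A$, and a learner cannot in general check it beforehand.

Second, singular problems occur naturally. They arise when some inputs are free of charge, and the search for a stabilizer is itself a problem of this kind (Corollary~\ref{cor}). The authors of \cite{LLPX} expect their results to carry over to indefinite weights. By \cite{DH} this is so in the nondegenerate case. We shall see that their algorithm can fail in the singular case, so it has to be changed.

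\subsection{Contribution}

We add a vanishing positive definite term to the cost and make one PI step for each value of its coefficient. The information used is that of \cite{LLPX}: the weights, the matrices $B,C,D$, and exact expectations along short trajectories. Sampling errors are not analyzed. The results are the following.
\begin{enumerate}[(i)]
\item If the initial gain is stabilizing and the value is finite, then all gains are stabilizing and the iterates decrease to $P^*$ at an R-linear rate (Theorem~\ref{th1}). No sign or rank condition is imposed on $Q$, $S$, $R$ or $R+D^\top P^*D$.
\item If, in addition, every initial state admits an optimal control, then the gains converge to an optimal stabilizer. The cost error is bounded from the first step by an explicit matrix times $(1-\frac1{8n+3})^i$, and it tends to zero R-quadratically (Theorem~\ref{th2}). This case includes \eqref{definite}.
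\item Applied to an auxiliary singular problem, the same algorithm finds and certifies a stabilizer in finitely many steps whenever one exists (Corollary~\ref{cor}).
\item On a four-dimensional problem with nonnegative cost and an optimal stabilizer, the algorithm of \cite{LLPX} is well defined and stabilizing at every step, but has a wrong limit (Proposition~\ref{fail}). Moreover, no way of changing the weights between PI steps improves the order of $n$ in the bound of (ii), taken over the class of regularizers that we allow (Proposition~\ref{lower}).
\end{enumerate}

Several ideas are borrowed. Vanishing perturbations of the cost are used for SLQ problems in \cite{SWY} and for deterministic PI in \cite{Bertsekas}. One Newton step per parameter update is the principle of short-step interior point methods \cite{Renegar}. Quickly vanishing regularization is known to restore fast convergence of Newton-type methods near nonisolated solutions \cite{YF}. Shifting the cost by a solution of the LMI goes back to Willems \cite{Willems}. Finally, Lemma~\ref{gain} adapts the balanced truncation estimate in Benner {\em et al.} \cite[Theorem~II.4]{BDR} to control-dependent noise.

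Section~\ref{sec2} states the problem and the algorithm and proves stability and convergence. Section~\ref{sec3} treats the implementation and the two examples.

{\it Notation.} $\cS^n$ is the space of real symmetric $n\times n$ matrices with its usual order, $e_1,\dots,e_n$ is the standard basis of $\R^n$, and $M^\dagger$ is the pseudoinverse of $M$. We write $|v|_\Gamma^2=v^\top\Gamma v$. The process $W$ is a scalar Brownian motion with augmented natural filtration $\mathbb F$, and $L^2_{\mathbb F}$ is the Hilbert space of progressively measurable processes with $\E\int_0^\infty|\varphi|^2ds<\infty$. A {\em weight} is a matrix $Z\in\cS^{n+m}$, with blocks $Z_{xx},Z_{ux},Z_{uu}$ and quadratic form $Z[x,u]$. For $K\in\R^{m\times n}$, the matrix $Z_K\in\cS^n$ is defined by $x^\top Z_Kx=Z[x,Kx]$. A matrix $F\in\cS^n$ is also regarded as the weight $\diag(F,0)$.

\section{Regularized Policy Iteration for the Stochastic LQ Problem}\label{sec2}

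Consider the system $[A,C;B,D]$ given by
\begin{equation}\label{system}
dX(s)=[AX(s)+Bu(s)]ds+[CX(s)+Du(s)]dW(s),\qquad X(0)=x\in\R^n,
\end{equation}
with $A,C\in\R^{n\times n}$ and $B,D\in\R^{n\times m}$. Put $A_K=A+BK$, $C_K=C+DK$ and
\[
\cL_KP=A_K^\top P+PA_K+C_K^\top PC_K .
\]

\begin{definition}
A gain $K$ is a {\em stabilizer} if the feedback $u=KX$ gives $\E|X(s)|^2\to0$ as $s\to\infty$ for every $x$. The resulting pair $(X,KX)$ is denoted by $\xi_K(x)$.
\end{definition}

\begin{assumption}\label{ass1}
System \eqref{system} has a stabilizer.
\end{assumption}

We use the following standard criterion; see \cite[Theorem~1]{ARZ} and \cite[Lemma~2.2]{SY}.

\begin{lemma}\label{lyap}
$K$ is a stabilizer if and only if $\cL_KP<0$ for some $P>0$. In that case the spectrum of $\cL_K$ lies in the open left half-plane, and for $\Lambda\in\cS^n$ the unique solution of $\cL_KP+\Lambda=0$ satisfies $x^\top Px=\E\int_0^\infty X^\top\Lambda X\,ds$ along $\xi_K(x)$.
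\end{lemma}

As in \cite{SY}, a solution $\xi=(X,u)$ of \eqref{system} is {\em admissible} if it belongs to $L^2_{\mathbb F}$. Let $\cT(x)$ be the set of admissible pairs starting from $x$. Then $\cT(0)$ is a closed subspace of $L^2_{\mathbb F}$, and $\cT(x)=\xi_K(x)+\cT(0)$ for each stabilizer $K$. For a weight $Z$ set
\[
\langle\xi,\zeta\rangle_Z=\E\int_0^\infty\xi(s)^\top Z\zeta(s)\,ds,\qquad J_Z(\xi)=\langle\xi,\xi\rangle_Z,\qquad P_K(Z)=-\cL_K^{-1}Z_K .
\]
Thus $J_Z(\xi_K(x))=x^\top P_K(Z)x$. The cost to be minimized has the weight
\[
G=\begin{bmatrix}Q&S^\top\\ S&R\end{bmatrix}\in\cS^{n+m}.
\]

\noindent{\bf Problem (SLQ).} For each $x\in\R^n$, determine $V(x)=\inf_{\xi\in\cT(x)}J_G(\xi)$ and, if there is one, a minimizing pair.

\medskip
The problem is {\em attainable} if a minimizer exists for every $x$. A weight $Z$ is {\em finite} if $J_Z$ is bounded below on every $\cT(x)$. Our only hypothesis on the cost is the one without which there is no value matrix to compute.

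\begin{assumption}\label{ass2}
$G$ is finite, that is, $V(x)>-\infty$ for every $x$.
\end{assumption}

For $P\in\cS^n$ define the weight $\cH(P)$ by
\[
\cH(P)[x,u]=2x^\top P(Ax+Bu)+(Cx+Du)^\top P(Cx+Du).
\]
Then $\cH(P)_K=\cL_KP$. It\^o's formula, applied up to times $T_k\to\infty$ with $\E|X(T_k)|^2\to0$, gives
\begin{equation}\label{null}
J_{\cH(P)}(\xi)=-x^\top Px,\qquad \xi\in\cT(x).
\end{equation}
The next lemma is essentially contained in \cite{ARZM}. We include a proof for our class of controls.

\begin{lemma}\label{lmi}
Let Assumption~\ref{ass1} hold and let $Z$ be finite. Then $\inf_{\cT(x)}J_Z=x^\top\Pi(Z)x$, where $\Pi(Z)$ is the largest $P\in\cS^n$ with $Z+\cH(P)\ge0$.
\end{lemma}
\begin{IEEEproof}
By scaling, $J_Z\ge0$ on $\cT(0)$. For $\eta>0$ put $Z^\eta=Z+\eta I_{n+m}$. Then $J_{Z^\eta}$ is coercive on $\cT(0)$. It therefore has a unique minimizer on $\cT(x)$, which is linear in $x$, and its minimum has the form $x^\top\Pi^\eta x$. As $\eta\downarrow0$, this minimum decreases to $\inf_{\cT(x)}J_Z$. By polarization, $\Pi^\eta$ converges to a matrix $\Pi(Z)$.

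Apply a constant control $u$ on $[0,h]$. Continue with the minimizer for the initial state $X(h)$, driven by $W(h+\cdot)-W(h)$. This pair is admissible, so
\[
x^\top\Pi^\eta x\le\E\int_0^hZ^\eta[X(s),u]\,ds+\E\big[X(h)^\top\Pi^\eta X(h)\big].
\]
Use It\^o's formula, divide by $h$, and let first $h$ and then $\eta$ tend to zero. This yields $Z+\cH(\Pi(Z))\ge0$. If $Z+\cH(P)\ge0$, then \eqref{null} gives $J_Z\ge x^\top Px$ on $\cT(x)$, so $P\le\Pi(Z)$.
\end{IEEEproof}

From now on $P^*=\Pi(G)$ and $R^*=R+D^\top P^*D$. Lemma~\ref{lmi} shows that $R^*\ge0$.

We next describe one PI step. Let $K$ be a stabilizer and $Z$ a weight, and put $P=P_K(Z)$ and $\Gamma=Z_{uu}+D^\top PD$. If $\Gamma>0$, the improved gain and the residual are
\begin{equation}\label{step}
K'=\cI(K,Z)=-\Gamma^{-1}(B^\top P+D^\top PC+Z_{ux}),\qquad F(K,Z)=(K'-K)^\top\Gamma(K'-K).
\end{equation}
Once $P$ is known, neither formula involves $A$. As a function of $u$, the form $(Z+\cH(P))[x,u]$ has quadratic part $|u|_\Gamma^2$, is minimal at $K'x$, and vanishes at $Kx$. Hence
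\begin{equation}\label{square}
\big(Z+F(K,Z)+\cH(P)\big)[x,u]=|u-K'x|^2_\Gamma .
\end{equation}
The algorithm of \cite{LLPX} is $K^{(i+1)}=\cI(K^{(i)},G)$. We use weights $G+\varepsilon\Omega$ with $\Omega>0$ and $\varepsilon>0$. For these the step is defined at every stabilizer, because $P\ge P^*$ implies $\Gamma\ge R^*+\varepsilon\Omega_{uu}>0$.

\begin{definition}\label{reg}
A weight $\Omega>0$ is a {\em regularizer} for the stabilizer $K^{(0)}$ if $\cI(K^{(0)},G+\Omega)=K^{(0)}$.
\end{definition}

One policy evaluation produces a regularizer. Let $\tilde P=P_{K^{(0)}}(G+\diag(I_n,0))$, $\tilde R=R+D^\top\tilde PD$ and $N=\tilde RK^{(0)}+B^\top\tilde P+D^\top\tilde PC+S$. With $v=u-K^{(0)}x$, define
\begin{equation}\label{omega}
\Omega[x,u]=|x-N^\top v|^2+|v|^2 .
\end{equation}
This weight is positive definite. Since $(G+\cH(\tilde P))[x,u]=-|x|^2+2v^\top Nx+v^\top\tilde Rv$, we have
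\[
(G+\Omega+\cH(\tilde P))[x,u]=v^\top(\tilde R+NN^\top+I)v .
\]
Therefore $P_{K^{(0)}}(G+\Omega)=\tilde P$, and the improved gain is $K^{(0)}$. The theorems below hold for every regularizer. Throughout,
\[
\theta=1-\frac1{8n+3}.
\]

\begin{algorithm}[H]
\caption{\it Regularized Policy Iteration for Problem (SLQ)}\label{alg}
1: {\bf Initialization:} Take a stabilizer $K^{(0)}$ and a regularizer $\Omega$, for instance \eqref{omega}. Set $\varepsilon_0=1$.\\
2: {\bf for} $i=0,1,2,\dots$ {\bf do}\\
3: {\bf Policy Evaluation:} From trajectories under $K^{(i)}$, obtain $U^{(i)}=P_{K^{(i)}}(G)$ and $Y^{(i)}=P_{K^{(i)}}(\Omega)$ by \eqref{data}.\\
4: {\bf Weight Update} (for $i\ge1$): Let $\tau_i=\min\{\theta\varepsilon_{i-1},\,i\varepsilon_{i-1}^2\}$ and
\[
\varepsilon_i=\begin{cases}\tau_i,&\text{if }F(K^{(i)},G+\tau_i\Omega)\le\tau_i\Omega/(16n^2),\\ \theta\varepsilon_{i-1},&\text{otherwise.}\end{cases}
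\]
5: {\bf Policy Improvement:} Set $P^{(i+1)}=U^{(i)}+\varepsilon_iY^{(i)}$ and
\[
K^{(i+1)}=-(R+\varepsilon_i\Omega_{uu}+D^\top P^{(i+1)}D)^{-1}(B^\top P^{(i+1)}+D^\top P^{(i+1)}C+S+\varepsilon_i\Omega_{ux}).
\]
6: {\bf end for}
\end{algorithm}

Thus $K^{(i+1)}=\cI(K^{(i)},G+\varepsilon_i\Omega)$ and $\varepsilon_i\le\theta^i$. The test in line 4 needs no further data, since $P_{K^{(i)}}(G+\tau_i\Omega)=U^{(i)}+\tau_iY^{(i)}$. Line 3 uses the Bellman identity of \cite{LLPX}.

\begin{lemma}\label{eval}
Let $K$ be a stabilizer, $Z$ a weight and $\Delta t>0$. Then $P_K(Z)$ is the only $P\in\cS^n$ such that
\begin{equation}\label{data}
x^\top Px-\E\big[X(\Delta t)^\top PX(\Delta t)\big]=\E\int_0^{\Delta t}X(s)^\top Z_KX(s)\,ds
\end{equation}
along $\xi_K(x)$ for all $x=e_j+e_k$, $1\le j\le k\le n$.
\end{lemma}
\begin{IEEEproof}
A quadratic form is determined by its values at these vectors, and $\E[X(s)^\top PX(s)]=x^\top(e^{s\cL_K}P)x$. So \eqref{data} says that
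\[
(\mathrm{id}-e^{\Delta t\cL_K})P=\int_0^{\Delta t}e^{s\cL_K}Z_K\,ds=(\mathrm{id}-e^{\Delta t\cL_K})P_K(Z).
\]
The operator in parentheses is invertible by Lemma~\ref{lyap}.
\end{IEEEproof}

The convergence proof rests on the following estimate. It says that a residual which is small along closed-loop trajectories is also small along forced ones, with a loss that depends only on $n$.

\begin{lemma}\label{gain}
Let $K$ be a gain, $\sigma\ge0$, $P>0$, $F\ge0$, $\Gamma\ge0$ and $0\le\Delta\le\sigma^2P$. Suppose that $\cL_K\Delta+F=0$ and that $\cH(P)[x,u]\le|u-Kx|_\Gamma^2$ for all $x,u$. Then every $(X,u)\in\cT(0)$ satisfies
\[
\E\int_0^\infty X^\top FX\,ds\le4n^2\sigma^2\,\E\int_0^\infty|u-KX|_\Gamma^2\,ds .
\]
\end{lemma}
\begin{IEEEproof}
After a change of state coordinates, $P=I$ and $\Delta=\diag(d_1^2,\dots,d_n^2)$ with $0\le d_k\le\sigma$. Let $v=u-KX$, and let $\pi_k$ be the projection onto the first $k$ coordinates. Define $X_k$ by
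\[
dX_k=\pi_k(A_KX_k+Bv)ds+\pi_k(C_KX_k+Dv)dW,\qquad X_k(0)=0 .
\]
Then $X_k=\pi_kX_k$, $X_0=0$ and $X_n=X$.

Fix $k\ge1$ and put $y=X_k-X_{k-1}$ and $z=X_k+X_{k-1}$. These processes have the same $k$th coordinate, which we call $w$. Let $\alpha$, $\beta$, $\gamma$ be the $k$th coordinates of $A_KX_{k-1}+Bv$, $C_KX_{k-1}+Dv$, $C_KX_k+Dv$, respectively. Then
\begin{align*}
dy&=(\pi_kA_Ky+\alpha e_k)ds+(\pi_{k-1}C_Ky+\gamma e_k)dW,\\
dz&=\big(\pi_k(A_Kz+2Bv)-\alpha e_k\big)ds+\big(\pi_{k-1}(C_Kz+2Dv)+\gamma e_k\big)dW .
\end{align*}
The $k$th coordinates of $C_Ky$ and $C_Kz+2Dv$ are $\gamma-\beta$ and $\gamma+\beta$. Hence the It\^o drifts of $y^\top\Delta y$ and $|z|^2$ are at most
\[
y^\top(\cL_K\Delta)y+d_k^2\big(2w\alpha+\gamma^2-(\gamma-\beta)^2\big)
\quad\text{and}\quad
\cH(I)[z,Kz+2v]-2w\alpha+\gamma^2-(\gamma+\beta)^2,
\]
respectively. By the hypotheses, the drift of $y^\top\Delta y+d_k^2|z|^2$ is at most
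\[
-y^\top Fy+4d_k^2|v|_\Gamma^2-2d_k^2\beta^2 .
\]
This process is nonnegative and starts from zero. Taking expectations on $[0,T]$ and letting $T\to\infty$, we get $\E\int_0^\infty y^\top Fy\,ds\le4\sigma^2\E\int_0^\infty|v|^2_\Gamma\,ds$. The triangle inequality, applied to $X=\sum_k(X_k-X_{k-1})$, finishes the proof.
\end{IEEEproof}

For a weight $Z>0$ and a stabilizer $K$, we measure the relative suboptimality of $K$ by
\[
\sigma(K,Z)=\min\{\sigma\ge0:\ (1-\sigma^2)P_K(Z)\le\Pi(Z)\}.
\]
The next lemma shows how closely one PI step follows a moving weight. No coefficient of the system appears in its bounds.

\begin{lemma}\label{track}
Let $Z>0$ and let $K$ be a stabilizer. Put $K'=\cI(K,Z)$, $F=F(K,Z)$ and $\sigma=\sigma(K,Z)$.
\begin{enumerate}[(a)]
\item $K'$ is a stabilizer, and $0\le P_{K'}(F)=P_K(Z)-P_{K'}(Z)\le\sigma^2P_K(Z)$.
\item If $F\le\eta Z$ with $\eta\ge0$, then $\sigma^2\le\eta$.
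\item If $\sigma<1/(2n)$ and $(1-\delta)Z\le Z'\le Z$ with $0\le\delta<1$, then
\[
\sigma(K',Z')\le\frac{2n\sigma^2+\delta/2}{(1-\delta)(1-4n^2\sigma^2)} .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $P=P_K(Z)>0$ and $\tilde Z=Z+F$. Setting $u=K'x$ in \eqref{square} gives $\cL_{K'}P=-Z_{K'}-F<0$. So $K'$ is a stabilizer and $P=P_{K'}(Z)+P_{K'}(F)$. Since $P_{K'}(Z)\ge\Pi(Z)\ge(1-\sigma^2)P$, part (a) follows.

By \eqref{null} and \eqref{square},
\begin{equation}\label{pyth}
J_{\tilde Z}(X,u)=x^\top Px+\E\int_0^\infty|u-K'X|^2_\Gamma\,ds,\qquad (X,u)\in\cT(x).
\end{equation}
If $F\le\eta Z$, this implies $P\le(1+\eta)\Pi(Z)$, which proves (b).

For (c), write $\|\cdot\|^2=J_{\tilde Z}(\cdot)$. Fix $\xi=\xi_{K'}(x)$ and $\zeta\in\cT(0)$. By \eqref{pyth}, $\xi$ minimizes $J_{\tilde Z}$ on $\cT(x)$, so $\langle\xi,\zeta\rangle_{\tilde Z}=0$. By (a) and \eqref{square}, Lemma~\ref{gain} applies with the gain $K'$ and $\Delta=P_{K'}(F)$. Thus
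\[
J_F(\xi)\le\sigma^2\|\xi\|^2,\qquad J_F(\zeta)\le4n^2\sigma^2\|\zeta\|^2 .
\]
Put $T=Z-Z'-\frac\delta2\tilde Z$. Then $-\frac\delta2\tilde Z\le T\le\frac\delta2\tilde Z$ and $Z'=(1-\frac\delta2)\tilde Z-F-T$. The Cauchy--Schwarz inequality gives
\[
|\langle\xi,\zeta\rangle_{Z'}|\le|\langle\xi,\zeta\rangle_F|+|\langle\xi,\zeta\rangle_T|\le(2n\sigma^2+\delta/2)\|\xi\|\,\|\zeta\| .
\]
Since $Z'\ge(1-\delta)(\tilde Z-F)$, both $\xi$ and $\zeta$ satisfy $J_{Z'}(\cdot)\ge(1-\delta)(1-4n^2\sigma^2)\|\cdot\|^2$. Denoting the bound in (c) by $\sigma'$, we obtain
\[
|\langle\xi,\zeta\rangle_{Z'}|\le\sigma'J_{Z'}(\xi)^{1/2}J_{Z'}(\zeta)^{1/2}.
\]
Hence $J_{Z'}(\xi+\zeta)\ge(1-\sigma'^2)J_{Z'}(\xi)$. Take the infimum over $\zeta$.
\end{IEEEproof}

The weights $G+\varepsilon\Omega$ may be indefinite. For the analysis only, we replace them by
\[
Z_\varepsilon=G+\cH(P^*)+\varepsilon\Omega,\qquad\varepsilon\ge0 .
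\]
Lemma~\ref{lmi} gives $Z_\varepsilon\ge\varepsilon\Omega$, and \eqref{null} gives
\begin{equation}\label{shift}
P_K(Z_\varepsilon)=P_K(G+\varepsilon\Omega)-P^*,\qquad \Pi(Z_\varepsilon)=\Pi(G+\varepsilon\Omega)-P^* .
\end{equation}
The weight $Z+\cH(P_K(Z))$ is therefore the same for $Z=Z_\varepsilon$ and $Z=G+\varepsilon\Omega$. Consequently, so are $\cI(K,Z)$ and $F(K,Z)$.

We can now establish stability at every step and convergence of the costs.

\begin{theorem}\label{th1}
Let Assumptions~\ref{ass1} and \ref{ass2} hold. Then Algorithm~\ref{alg} is well defined, every $K^{(i)}$ is a stabilizer, the sequence $\{P^{(i)}\}$ is nonincreasing, and $P^*\le U^{(i)}\le P^{(i+1)}$. For all $i\ge0$, $x\in\R^n$ and $\xi\in\cT(x)$,
\begin{equation}\label{oracle}
x^\top(P^{(i+1)}-P^*)x\le\frac{16}{15}\Big[J_G(\xi)-V(x)+\theta^iJ_\Omega(\xi)\Big].
\end{equation}
Moreover, $\|P^{(i)}-P^*\|\le c\,\theta^{\alpha i}$ for some constants $c,\alpha>0$ depending on the problem and on $\Omega$.
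\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{track}(a) and induction, each $K^{(i)}$ is a stabilizer. So each evaluation has a unique solution by Lemma~\ref{eval}. Lemma~\ref{track}(a) also gives
\[
P^{(i+2)}-P^*=P_{K^{(i+1)}}(Z_{\varepsilon_{i+1}})\le P_{K^{(i+1)}}(Z_{\varepsilon_i})\le P_{K^{(i)}}(Z_{\varepsilon_i})=P^{(i+1)}-P^* .
\]
The inequalities $P^*\le U^{(i)}\le P^{(i+1)}$ follow from the definitions.

We claim that
\begin{equation}\label{invariant}
\sigma_i:=\sigma(K^{(i)},Z_{\varepsilon_i})\le\frac1{4n}\qquad\text{for all }i\ge0.
\end{equation}
For $i=0$ the residual is zero, so $\sigma_0=0$ by Lemma~\ref{track}(b). Suppose the claim holds for $i-1$. If the test in line 4 succeeds, then $F(K^{(i)},Z_{\varepsilon_i})\le Z_{\varepsilon_i}/(16n^2)$, and Lemma~\ref{track}(b) applies again. Otherwise $\theta Z_{\varepsilon_{i-1}}\le Z_{\varepsilon_i}\le Z_{\varepsilon_{i-1}}$, because $Z_0\ge0$. Lemma~\ref{track}(c) with $\delta=1/(8n+3)$ then yields
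\[
\sigma_i\le\Big(\frac1{8n}+\frac1{2(8n+3)}\Big)\cdot\frac{8n+3}{8n+2}\cdot\frac43=\frac1{4n}.
\]
This proves \eqref{invariant}, and hence
\begin{equation}\label{path}
P^{(i+1)}-P^*\le\tfrac{16}{15}\Pi(Z_{\varepsilon_i}).
\end{equation}
Since $J_{Z_\varepsilon}(\xi)=J_G(\xi)-V(x)+\varepsilon J_\Omega(\xi)$ and $\varepsilon_i\le\theta^i$, we obtain \eqref{oracle}.

The function $g(\varepsilon)=\tr\Pi(Z_\varepsilon)$ is concave on $[0,\infty)$. The last identity shows that $g(\varepsilon)\to g(0)=0$ as $\varepsilon\downarrow0$, so $g$ is continuous. It is semialgebraic, since $g(\varepsilon)=\max\{\tr P:Z_\varepsilon+\cH(P)\ge0\}$ by Lemma~\ref{lmi}. By the {\L}ojasiewicz inequality \cite[Section~2.6]{BCR}, a continuous semialgebraic function on $[0,1]$ that vanishes at $0$ is $O(\varepsilon^\alpha)$ for some $\alpha>0$. Together with \eqref{path}, this gives the last assertion.
\end{IEEEproof}

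The main theorem concerns the gains and the speed of convergence when optimal controls exist. They need not be unique, and $R^*$ may be singular.

\begin{theorem}\label{th2}
Let Assumptions~\ref{ass1} and \ref{ass2} hold. If Problem (SLQ) is attainable, then Algorithm~\ref{alg} has the following properties.
\begin{enumerate}[(i)]
\item $K^{(i)}$ converges to a stabilizer $K^*$. For every $x$, the pair $\xi_{K^*}(x)$ is optimal, and it is the unique optimal pair with least $J_\Omega$.
\item With $S^*=B^\top P^*+D^\top P^*C+S$, the limits solve the generalized SARE
\begin{equation}\label{sare}
A^\top P^*+P^*A+C^\top P^*C+Q-S^{*\top}(R^*)^\dagger S^*=0,\qquad R^*K^*+S^*=0,\qquad R^*\ge0 .
\end{equation}
\item For every $i\ge0$,
\begin{equation}\label{global}
0\le U^{(i)}-P^*\le P^{(i+1)}-P^*\le\frac{16}{15}\Big(1-\frac1{8n+3}\Big)^iP_{K^*}(\Omega).
\end{equation}
\item There are $c>0$ and $\nu\in(0,1)$, depending on the problem and the initialization, such that
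\[
\|P^{(i)}-P^*\|+\|R^*(K^{(i)}-K^*)\|\le c\,\nu^{2^i},\qquad i\ge1 .
\]
\end{enumerate}
If the problem is not attainable, no subsequence of $\{K^{(i)}\}$ converges to a stabilizer.
\end{theorem}
\begin{IEEEproof}
Suppose that a subsequence of $\{K^{(i)}\}$ converges to a stabilizer $\bar K$. By continuity and Theorem~\ref{th1}, $P_{\bar K}(G)=P^*$. So $\xi_{\bar K}(x)$ is optimal for every $x$, which proves the last statement. From now on the problem is attainable, and $c$ denotes constants independent of $i$.

{\it Step 1: compactness.} Choose optimal pairs $\xi_j\in\cT(e_j)$ and put $c_0=\sum_jJ_\Omega(\xi_j)$. Since $J_{Z_0}(\xi_j)=0$, we have $\tr\Pi(Z_\varepsilon)\le c_0\varepsilon$. Let $\cK$ be the set of stabilizers $K$ with $P_K(\Omega)\le2c_0I$. From $Z_\varepsilon\ge\varepsilon\Omega$ and Lemma~\ref{track}(a), we get for $\varepsilon>0$
\begin{equation}\label{inK}
\sigma(K,Z_\varepsilon)^2\le\tfrac12\quad\Longrightarrow\quad P_K(Z_\varepsilon)\le2c_0\varepsilon I,\quad K\in\cK,\quad\cI(K,Z_\varepsilon)\in\cK .
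\end{equation}
In particular, every $K^{(i)}$ lies in $\cK$.

The set $\cK$ is compact. Indeed, for $K\in\cK$ and $Y=P_K(\Omega)$ we have $\Omega_K\le-A_K^\top Y-YA_K$. Hence
\[
\lambda_{\min}(\Omega)\|K\|^2\le4c_0(\|A\|+\|B\|\|K\|),
\]
so $\cK$ is bounded. A limit $(\bar K,\bar Y)$ of such pairs satisfies $0\le\bar Y\le2c_0I$ and $\cL_{\bar K}\bar Y=-\Omega_{\bar K}<0$. Lemma~\ref{lyap}, applied to $\bar Y+\eta I$ with small $\eta>0$, shows that $\bar K$ is a stabilizer, and then $\bar K\in\cK$. It follows that $\cL_K$, $\cL_K^{-1}$ and $P_K(\Omega)^{-1}$ are bounded on $\cK$.

{\it Step 2: the Riccati equation.} Let $\bar K$ be any limit point of $\{K^{(i)}\}$. It is a stabilizer with $P_{\bar K}(Z_0)=0$, so $(Z_0)_{\bar K}=0$. Because $Z_0\ge0$, the vectors $(x,\bar Kx)$ lie in the kernel of $Z_0$. Therefore
\begin{equation}\label{factor}
Z_0[x,u]=|u-\bar Kx|^2_{R^*}.
\end{equation}
Comparing blocks gives \eqref{sare} with $\bar K$ in place of $K^*$.

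By \eqref{step}, the last $m$ rows of $Z_{\varepsilon_i}+\cH(P_{K^{(i)}}(Z_{\varepsilon_i}))$ annihilate all vectors $(x,K^{(i+1)}x)$. By \eqref{inK}, this weight equals $Z_0+O(\varepsilon_i)$. Since the gains are bounded, \eqref{factor} gives the first of the estimates
\begin{equation}\label{second}
\|R^*(K^{(i+1)}-\bar K)\|\le c\varepsilon_i,\qquad P_{K^{(i+1)}}(Z_0)\le c\varepsilon_i^2I .
\end{equation}
The second follows from the first, the identity $(Z_0)_K=(K-\bar K)^\top R^*(R^*)^\dagger R^*(K-\bar K)$, and the bound on $\cL_K^{-1}$.

{\it Step 3: the relative error tends to zero.} Write $K=K^{(i+1)}$ and $\varepsilon=\varepsilon_i$, and let $\tau_{i+1}\le\tau\le\varepsilon$. Lemma~\ref{track}(c) with $\delta=0$ and \eqref{invariant} give $\sigma(K,Z_\varepsilon)\le\frac23\sigma_i$. Also $\frac\tau\varepsilon Z_\varepsilon\le Z_\tau\le Z_0+\frac\tau\varepsilon Z_\varepsilon$. With \eqref{second}, we find
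\[
\big(1-\tfrac49\sigma_i^2\big)P_K(Z_\tau)\le P_K(Z_0)+\frac\tau\varepsilon\Pi(Z_\varepsilon)\le c\varepsilon^2I+\Pi(Z_\tau).
\]
Since $\tau I\le c\tau P_K(\Omega)\le cP_K(Z_\tau)$, this implies
\[
\sigma(K^{(i+1)},Z_\tau)^2\le\frac49\sigma_i^2+c\,\frac{\varepsilon_i^2}{\tau_{i+1}}=\frac49\sigma_i^2+c\max\Big\{\frac{\varepsilon_i}\theta,\frac1{i+1}\Big\}.
\]
The choice $\tau=\varepsilon_{i+1}$ shows that $\sigma_i\to0$. The choice $\tau=\tau_{i+1}$ then shows that $\bar\sigma_i:=\sigma(K^{(i)},Z_{\tau_i})\to0$.

{\it Step 4: convergence of the gains.} If $\xi\in\cT(x)$ is optimal, then
\[
(1-\sigma_i^2)\,\varepsilon_i\,x^\top Y^{(i)}x\le x^\top\Pi(Z_{\varepsilon_i})x\le\varepsilon_iJ_\Omega(\xi).
\]
Divide by $\varepsilon_i$ and pass to the limit along a subsequence. For every limit point $\bar K$, the pair $\xi_{\bar K}(x)$ thus minimizes $J_\Omega$ among the optimal pairs. The optimal pairs form a convex set, namely the zeros of $J_{Z_0}$ in $\cT(x)$, and $J_\Omega$ is strictly convex. So $\xi_{\bar K}(x)$ is the same for all limit points. Its paths are continuous, and its value at time $0$ determines $\bar Kx$. Hence there is only one limit point $K^*$. This proves (i) and (ii). Taking $\xi=\xi_{K^*}(x)$ in \eqref{oracle} proves (iii).

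{\it Step 5: quadratic convergence.} Let $K'=\cI(K^{(i)},Z_{\tau_i})$ and $F=F(K^{(i)},Z_{\tau_i})$. For large $i$, \eqref{inK} and Lemma~\ref{track}(a) give $K'\in\cK$ and $0\le P_{K'}(F)\le2c_0\bar\sigma_i^2\tau_iI$. Hence
\[
\|F\|=\|\cL_{K'}P_{K'}(F)\|\le c\,\bar\sigma_i^2\tau_i .
\]
Since $\bar\sigma_i\to0$ and $\Omega>0$, the test in line 4 succeeds for all large $i$. For these $i$ we have $\varepsilon_i\le i\varepsilon_{i-1}^2$, so the numbers $a_i=(i+2)\varepsilon_i$ satisfy $a_i\le a_{i-1}^2$. They also tend to zero. Therefore $\varepsilon_{i-1}\le c\nu^{2^i}$ for some $\nu\in(0,1)$. Now (iv) follows from \eqref{inK} and \eqref{second}.
\end{IEEEproof}

Under \eqref{definite} the cost is coercive, so the problem is attainable, $P^*>0$ and $R^*>0$. Theorem~\ref{th2} then gives, for Algorithm~\ref{alg}, all conclusions of the convergence theorem of \cite{LLPX}. It adds \eqref{global} and the R-quadratic convergence of both $P^{(i)}$ and $K^{(i)}$. For any attainable problem, \eqref{global} shows that the cost error is at most $\eta$ as soon as
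\[
i\ge(8n+3)\log\frac{16\|P_{K^*}(\Omega)\|}{15\eta}.
\]
The coefficients and the initial gain enter this count only inside the logarithm.

\section{Implementation of the Algorithm and Sharpness of the Results}\label{sec3}

\subsection{Implementation without the Drift Matrix}

At step $i$, the system is run with $K^{(i)}$ on a window of any length $\Delta t>0$, from the $n(n+1)/2$ initial states in Lemma~\ref{eval}. Then \eqref{data} is a square linear system for the entries of $P$, and the lemma shows that its matrix is invertible. The same matrix serves for $U^{(i)}$ and $Y^{(i)}$, and at $i=0$ also for the matrix $\tilde P$ used in \eqref{omega}. Regularization therefore needs no additional trajectories within a step.

An initial stabilizer can be found by the methods of \cite{ZJ,CWC}. Theorem~\ref{th2} gives another way. Add a fictitious input $v\in\R^n$ and consider the singular problem
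\begin{equation}\label{aux}
dX=(AX+Bu+v)ds+(CX+Du)dW,\qquad\text{minimize }\ \E\int_0^\infty|v|^2ds .
\end{equation}
Let $X^j$ be the uncontrolled state starting from $e_j$, and choose $\gamma$ with $\sum_j\E|X^j(\Delta t)|^2<e^{2\gamma\Delta t}$. Under $u=0$, $v=-\gamma X$, the second moment of the state contracts by a fixed factor over each window. So this feedback stabilizes \eqref{aux}. Start Algorithm~\ref{alg} from it, and write the gains $\hat K^{(i)}$ as $u=K^{(i)}X$, $v=M^{(i)}X$.

The input $v$ is never applied. The evaluation equation for a weight $Z$ is $\cL_{K^{(i)}}P+\Lambda(P)=0$, where $\Lambda(P)=Z_{\hat K^{(i)}}+M^{(i)\top}P+PM^{(i)}$. By It\^o's formula and differentiation at $h=0$, it is equivalent to the linear conditions
\[
x^\top Px-\E\big[X(h)^\top PX(h)\big]=\E\int_0^hX^\top\Lambda(P)X\,ds,\qquad 0<h\le\Delta t,\quad x=e_j+e_k .
\]
Here $X$ is the state of the real system \eqref{system} under $u=K^{(i)}X$.

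\begin{corollary}\label{cor}
For these iterates put $T_i=\Omega_{\hat K^{(i)}}+M^{(i)\top}Y^{(i)}+Y^{(i)}M^{(i)}$. If $T_i>0$, then $K^{(i)}$ is a stabilizer of \eqref{system}. Under Assumption~\ref{ass1}, $T_i>0$ for all large $i$.
\end{corollary}
\begin{IEEEproof}
The cost in \eqref{aux} is nonnegative, so Theorem~\ref{th1} applies. We have $Y^{(i)}>0$ and $\cL_{K^{(i)}}Y^{(i)}=-T_i$, which proves the first claim. Under Assumption~\ref{ass1}, problem \eqref{aux} is attainable with value zero. By Theorem~\ref{th2}, $\hat K^{(i)}$ converges to a stabilizer of zero cost. Hence $M^{(i)}\to0$ and $Y^{(i)}$ is bounded, while $\Omega_{\hat K^{(i)}}\ge\lambda_{\min}(\Omega)I$.
\end{IEEEproof}

\subsection{Examples}

The first example shows that Theorems~\ref{th1} and \ref{th2} are false for the unregularized algorithm. Let $n=4$, $m=3$, take the running cost $u_1^2+u_3^2$, and consider
\begin{equation}\label{ex}
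\begin{aligned}
dX_1&=(-\tfrac12X_1+u_1)ds+(X_2+X_3)dW, &\qquad dX_2&=X_3\,ds+X_1\,dW,\\
dX_3&=u_2\,ds, & dX_4&=(-\tfrac12X_4+u_3)ds+u_2\,dW .
\end{aligned}
\end{equation}

\begin{proposition}\label{fail}
Problem \eqref{ex} is attainable and has $P^*=0$. There is a stabilizer $K^{(0)}$ for which the iteration $P^{(i+1)}=P_{K^{(i)}}(G)$, $K^{(i+1)}=\cI(K^{(i)},G)$ has the following properties at every step: $K^{(i)}$ is a stabilizer, $R+D^\top P^{(i+1)}D>0$, and $P^{(i+1)}_{11}\ge1$.
\end{proposition}
\begin{IEEEproof}
Consider the gains $u_1=-gX_1$, $u_2=-aX_2-bX_3$, $u_3=-hX_4$ with $a,b>0$ and $g,h\ge0$. For $P=\diag(q,T,r)$ with $T\in\cS^2$,
\[
\cL_KP=\diag\big(T_{11}-(1+2g)q,\ \ \hat A^\top T+T\hat A+q\mathbf 1\mathbf 1^\top+rkk^\top,\ \ -(1+2h)r\big),
\]
where $\hat A=\big[\begin{smallmatrix}0&1\\-a&-b\end{smallmatrix}\big]$ is Hurwitz, $\mathbf 1=(1,1)^\top$ and $k=(a,b)^\top$. The middle block vanishes exactly when
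\[
T_{12}=\frac{q+ra^2}{2a},\quad T_{22}=\frac{q+rb^2+2T_{12}}{2b},\quad T_{11}=q\,\gamma(a,b)+\frac{ra^2}{2b},
\quad\text{where }\ \gamma(a,b)=\frac{(a-b)^2}{2ab}+\frac1{2b}.
\]
The gain is a stabilizer if $1+2g>\gamma$. To see this, solve $\cL_KP=-I$ in block form. We get $r>0$ and $T=qT'+T''$ with $T'\ge0$, $T'_{11}=\gamma$ and $T''>0$. The first block reads $(1+2g-\gamma)q=1+T''_{11}$, so $P>0$. In particular, $g=h=0$, $a=b=1$ is a stabilizer of zero cost. This proves the first statement.

Now let $1+2g>\gamma$ and $h>0$. Then $P_K(G)=\diag(q,T,r)$, with $T$ as above and
\begin{equation}\label{qr}
r=\frac{h^2}{1+2h}>0,\qquad q=\frac{g^2+ra^2/(2b)}{1+2g-\gamma(a,b)}>0 .
\end{equation}
We have $R+D^\top PD=\diag(1,r,1)>0$ and $D^\top PC=0$. The improved gain has the same form, with
\[
g'=q,\qquad h'=r,\qquad a'=T_{12}/r,\qquad b'=T_{22}/r .
\]
By \eqref{square}, $\cL_{K'}P+G_{K'}\le0$. The middle block of this inequality gives $T_{11}\ge q\gamma(a',b')$, and the first block gives $(1+2g')q>T_{11}$. Hence $1+2g'>\gamma(a',b')$. So $K'$ is a stabilizer, and $P_{K'}(G)\le P$. The iteration thus continues forever, and $q_i$ is nonincreasing.

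Start with $g_0=4$, $a_0=100$, $b_0=1000$ and $h_0=1/(10^{9/2}-1)$. Then $\gamma(a_0,b_0)=4.0505<9$ and $q_0<4$. Put $N_i=10^{2^i}$. Since $1+1/r=(1+1/h)^2$, we have $1+1/r_i=N_i^9$. We prove by induction that
\begin{equation}\label{ind}
N_i^2\le a_i,b_i\le N_i^4,\qquad\Big|\log\frac{b_i}{a_i}\Big|\ge\log10-\sum_{j<i}\frac3{N_j}.
\end{equation}
This is clear for $i=0$. Assume it for $i$. The sum is less than $0.34$, so one of $b_i/a_i$ and $a_i/b_i$ exceeds $6$, and $\gamma(a_i,b_i)>2$. Thus $0<1+2g_i-\gamma(a_i,b_i)<2g_i-1\le g_i^2$, and \eqref{qr} gives $q_i\ge1$. Therefore $t=q_i/r_i$ lies in $[N_i^9/2,\,4N_i^9]$. The update reads
\[
a_{i+1}=\frac t{2a_i}\Big(1+\frac{a_i^2}t\Big),\qquad
b_{i+1}=\frac t{2b_i}\Big(1+\frac{b_i^2}t+\frac1{a_i}+\frac{a_i}t\Big).
\]
Both factors in parentheses lie in $[1,1+3/N_i]$. Hence $a_{i+1}$ and $b_{i+1}$ belong to $[N_i^5/4,\,4N_i^7]\subset[N_{i+1}^2,N_{i+1}^4]$, and
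\[
|\log(b_{i+1}/a_{i+1})+\log(b_i/a_i)|\le3/N_i .
\]
This proves \eqref{ind}, and with it $P^{(i+1)}_{11}=q_i\ge1$ for all $i$.
\end{IEEEproof}

In this example the effective price $r_i$ of the input $u_2$ falls so quickly that each step overshoots. The ratio $b_i/a_i$ is almost inverted at every step and never approaches $1$. Algorithm~\ref{alg} lowers the regularization quickly only when the residual test shows that it is safe to do so.

The second example concerns the factor $n$ in \eqref{global}. It applies to every method that makes PI steps with finite weights, however these weights are chosen.

\begin{proposition}\label{lower}
There is an absolute constant $c_*>0$ with the following property. For every even $n$ there are an attainable problem with $m=1$, $C=0$, $D=0$ and a unique optimal gain $K^*$, a stabilizer $K^{(0)}$, and a regularizer $\Omega$ in the sense of Definition~\ref{reg}, such that every sequence of stabilizers $K^{(i+1)}=\cI(K^{(i)},Z^{(i)})$ with finite weights $Z^{(i)}$ satisfies
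\[
P_{K^{(i)}}(G)-P^*\not\le c_*P_{K^*}(\Omega)\qquad\text{for all }i\le n/4 .
\]
\end{proposition}

Suppose that such a method satisfies \eqref{global} for all regularizers, with a ratio $\theta_n<1$ and any absolute constant $c$ in place of $16/15$. Then $c\,\theta_n^{\lfloor n/4\rfloor}>c_*$ for even $n$, and hence $1-\theta_n=O(1/n)$.

\begin{IEEEproof}
{\it Step 1: the system.} With $\jj=\sqrt{-1}$ and $\lambda_k=2^{-k}(1+\jj)$, define the real Hurwitz polynomials
\[
p_0(z)=\prod_{k=1}^{n/2}(z-\jj+\lambda_k)(z+\jj+\bar\lambda_k),\qquad
p_*(z)=\prod_{k=1}^{n/2}(z-\jj+\bar\lambda_k)(z+\jj+\lambda_k).
\]
Let $(A,B)$ be controllable with characteristic polynomial $p(z)=p_*(-z)$, and take the running cost $u^2$. Write $p_K$ for the characteristic polynomial of $A_K$, so that $1-K(zI-A)^{-1}B=p_K/p$. Let $K^{(0)}$ and $K^*$ be the gains with $p_K=p_0$ and $p_K=p_*$. For a stabilizer $K$, take the continuous argument of $(p_K/p_*)(\jj\omega)$ that vanishes at $\omega=+\infty$, and let $\Phi_K$ be its value at $\omega=1$.

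We have $p_0/p_*=f(z-\jj)/f(z+\jj)$ with $f(z)=\prod_k(z+\lambda_k)/(z+\bar\lambda_k)$. At $z=\jj\omega$, the $k$th factor of $f$ equals
\[
\frac{1+\jj(y+1)}{1+\jj(y-1)},\qquad y=2^k\omega .
\]
The logarithm of its modulus is $O(\min\{|y|,1/|y|\})$. Its argument equals $\pi/2$ for $y=0$ and $\arctan(2/y^2)$ otherwise. Summing over $k$, we obtain an absolute constant $\kappa$ such that
\begin{equation}\label{phase}
\kappa^{-1}\le|p_0/p|=|p_0/p_*|\le\kappa\ \text{ on }\jj\R,\qquad \Phi_{K^{(0)}}\ge\frac{n\pi}4-\frac16 .
\end{equation}

{\it Step 2: small cost error forces small phase.} Almost every path of an admissible pair is a deterministic admissible pair, so it suffices to consider deterministic pairs. We identify controls with their Laplace transforms on $\jj\R$ and write $\|\cdot\|$ for the $L^2$ norm. Since $-A$ is Hurwitz, an admissible pair is determined by its control:
\begin{equation}\label{anti}
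X(s)=-\int_s^\infty e^{A(s-t)}Bu(t)\,dt .
\end{equation}
The controls of the pairs $\xi_K(x)$, $x\in\mathbb C^n$, therefore fill the $n$-dimensional space $\mathcal M_K=\{w/p_K:\ w\text{ a polynomial},\ \deg w<n\}$. A pair in $\cT(0)$ has the control $(p/p_*)v$ with $v=u-K^*X$. This control is orthogonal to $\mathcal M_{K^*}$, because $|p/p_*|=1$ on $\jj\R$ and $w/p$ has all its poles in the right half-plane. Hence $K^*$ is the unique optimal gain, and the optimal control from $x$ is the orthogonal projection onto $\mathcal M_{K^*}$ of any admissible control from $x$.

Let $E_K$ be the orthogonal projection onto $\mathcal M_K$, and suppose that $P_K(G)-P^*\le\sigma^2P^*$. Then every $u\in\mathcal M_K$ is within $\sigma\|u\|$ of $\mathcal M_{K^*}$. As the dimensions are equal, $\|E_K-E_{K^*}\|\le\sigma$. If $-\mu_1,\dots,-\mu_n$ are the roots of $p_K$, the functions
\[
\frac{\sqrt{2\operatorname{Re}\mu_k}}{z+\mu_k}\prod_{l<k}\frac{z-\bar\mu_l}{z+\mu_l},\qquad k=1,\dots,n,
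\]
form an orthonormal basis of $\mathcal M_K$ for the measure $d\omega/2\pi$. Their squared moduli add up to $2\frac d{d\omega}\arg p_K(\jj\omega)$. Let $\chi$ be multiplication by the indicator of $\{\omega\ge1\}$. Since $E_K-E_{K^*}$ has rank at most $2n$,
\begin{equation}\label{phasecost}
|\Phi_K|=\pi\,\big|\tr\big(\chi(E_K-E_{K^*})\big)\big|\le2\pi n\sigma .
\end{equation}

{\it Step 3: the phase changes slowly.} Let $K'=\cI(K,Z)$ with $Z$ finite. Evaluate \eqref{square}, as a Hermitian form, at $x=(\jj\omega I-A)^{-1}B$, $u=1$. Every weight $\cH(P)$ vanishes at this vector, so $Z$ is nonnegative there by Lemma~\ref{lmi}. We get $|p_{K'}-p_K|\le|p_{K'}|$, that is, $\operatorname{Re}(p_{K'}/p_K)\ge\frac12$ on $\jj\R$. (This inequality is familiar from Wilson's method of spectral factorization \cite{Wilson}.) Hence $|\Phi_{K'}-\Phi_K|<\pi/2$. By \eqref{phase}, $\Phi_{K^{(i)}}>n\pi/16$ for $i\le n/4$. Then \eqref{phasecost} gives
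\begin{equation}\label{slow}
P_{K^{(i)}}(G)-P^*\not\le32^{-2}P^*,\qquad i\le n/4 .
\end{equation}

{\it Step 4: the regularizer.} For $(X,u)\in\cT(x)$ put $v=u-K^{(0)}X$, and let $u_0$ be the control of $\xi_{K^{(0)}}(x)$. Then $u-u_0=(p/p_0)v$. By \eqref{anti}, $v$ is obtained from $u$ by applying the Fourier multiplier $p_0/p$ and restricting to positive times. So \eqref{phase} gives
\[
\|u-u_0\|\le\kappa\|v\|,\qquad\|v\|\le\kappa\|u\| .
\]
Taking $u$ optimal, we find $\|u_0\|^2\le(1+\kappa^2)^2x^\top P^*x$. Define
\[
Z[x,u]=3\kappa^2(u-K^{(0)}x)^2-u^2-\eta(|x|^2+u^2).
\]
We have $\|u\|^2\le2\|u_0\|^2+2\kappa^2\|v\|^2$, and \eqref{anti} bounds $\|X\|$ by a multiple of $\|u\|$. For small $\eta>0$ it follows that $J_Z\ge-3\|u_0\|^2$ on every $\cT(x)$. Thus $Z$ is finite and $-\Pi(Z)\le3(1+\kappa^2)^2P^*$.

Set $\Omega=Z+\cH(\Pi(Z))+\eta I_{n+1}$, which is positive definite by Lemma~\ref{lmi}. The weight $G+\Omega-\cH(\Pi(Z))$ has the quadratic form $3\kappa^2(u-K^{(0)}x)^2$, so $\Omega$ is a regularizer. By \eqref{null},
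\[
P_{K^*}(\Omega)\le c_1P^*,\qquad c_1=3\kappa^4+3(1+\kappa^2)^2 .
\]
In view of \eqref{slow}, the proposition holds with $c_*=32^{-2}/c_1$.
\end{IEEEproof}

\end{document}
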